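\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\osc}{osc}

\title{The Worst-Case Bias of Strata Fixed Effects\\ with Multiple Treatments: A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far a linear regression with ``strata fixed effects'' can be from the average treatment effects in a stratified experiment with multiple treatments whose target proportions vary across strata. We measure the asymptotic bias in units of the range of the interactions between treatments and strata, and take the worst case over designs and outcome distributions. We first consider designs in which the odds of any two arms in any stratum are within a factor $\Gamma$ of their odds under a reference allocation. We show that the worst case over all numbers of treatments and strata is $(1+o(1))(8\Gamma/9)^{1/3}$ as $\Gamma\to\infty$. This value is attained asymptotically with binary outcomes and all average treatment effects equal to zero. We then consider designs with $K\ge2$ treatments in which every target proportion is at least $\epsilon$, where $(K+1)\epsilon\le1/2$. We show that the worst case equals, up to universal constants,
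\[
\min\Big\{K,\ \sqrt{\log(2+K^3\epsilon)/(K\epsilon)},\ 1/(K\epsilon)\Big\}~,
\]
and that it is asymptotic to one half of the middle term when $K^3\epsilon\to\infty$ and $K\epsilon\log(K^3\epsilon)\to0$. For small $\epsilon$, the worst-case bias is therefore not monotone in the number of treatments. Its largest value has order $\epsilon^{-1/3}$ and occurs when $K$ has that order.
\end{abstract}

\section{Introduction}

This paper studies the linear regression of an outcome on treatment indicators and strata indicators in a randomized controlled trial with several treatments. \citet{BCS19}, extending \citet{BCS18}, show how to base asymptotically exact tests on this ``strata fixed effects'' regression under covariate-adaptive randomization. They require the target proportions to be the same in all strata, a restriction that their results for the ``fully saturated'' regression do not need. We ask how much of their guarantee survives when the restriction holds only approximately, or is replaced by the usual overlap condition. With one treatment the damage is limited, because the coefficient converges to a convex average of the stratum-level effects \citep{Angrist98}. With several treatments, \citet{GHK24} show that each coefficient is also contaminated by the effects of the other treatments. They express the bias through weights that depend on the design and examine its possible size in particular data sets; see \citet{dCDH23} for related results with panel data. We determine how large the bias can be over all designs that satisfy a given restriction on the target proportions. Throughout, it is measured in units of the range of the interactions between treatments and strata, which is at most one for a binary outcome.

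We first suppose that, in every stratum, the odds of any two arms differ from those of a reference allocation by a factor of at most $\Gamma$. The case $\Gamma=1$ is the assumption of \citet{BCS19}. Our main result is that the worst-case bias, over all numbers of treatments and strata, is asymptotic to $(8\Gamma/9)^{1/3}$ as $\Gamma\to\infty$. The lower bound comes from an explicit experiment with binary outcomes in which every average treatment effect is zero and yet one coefficient converges to a number of this size. With at most $K\ge2$ treatments, we show that the worst case has order $\min\{K,\Gamma^{1/3}-1\}$ for every $\Gamma\ge1$.

We next suppose that each of $K\ge2$ treatments and the control has target proportion at least $\epsilon$ in every stratum. We find the order of the worst-case bias whenever $(K+1)\epsilon\le1/2$, and its exact constant in an intermediate asymptotic regime. The worst case grows linearly in $K$ until $K$ is of order $\epsilon^{-1/3}$, and its order then declines.

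The closest bounds that we know come from outside econometrics. A weighted least squares fit is a convex combination of fits that interpolate subsets of the data \citep[see][]{BT90}, which here gives a bound of order $K$ for every design. The contraction argument of \citet{Dobrushin56} gives bounds of order $\Gamma$ and $1/(K\epsilon)$. We rederive these three bounds in Lemma \ref{lem:elementary} and claim no novelty for them. The regression weights also form an electrical flow, and the worst-case bias is governed by its $\ell_1$ norm, which is called the mean path length in network meta-analysis \citep{KKB13}. \citet{KM11} bound this norm in terms of the expansion $\Phi$ of the network, and \citet{FKPS24} improve their bound to $1/\Phi$ times a logarithmic factor. Since $\Phi$ can be of order $1/\Gamma$ in our first class of designs, these results give nothing better than linear growth in $\Gamma$ for that class. \citet{SRS18} bound the norm on average over edges, which does not control a given coefficient. We borrow from this literature the network interpretation and the use of cuts along level sets. The new ingredient behind the cube root and its constant is a sharp inequality for bipartite networks, Lemma \ref{lem:window}.

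Section \ref{sec:setup} introduces the notation and the measure of bias. Sections \ref{sec:odds} and \ref{sec:overlap} treat the two classes of designs. Section \ref{sec:single} compares them with the case of one treatment, and Section \ref{sec:practice} discusses consequences for applied work. The Appendix contains the proofs.

\section{Setup and Notation}\label{sec:setup}

We adopt the framework of \citet{BCS19}. The treatments are $\mathcal A=\{1,\dots,K\}$, the control is labeled $0$, and the elements of $\mathcal A_0=\{0\}\cup\mathcal A$ are called arms. Unit $i$ has potential outcomes $Y_i(a)$, $a\in\mathcal A_0$, and belongs to a stratum $S_i$ in a finite set $\mathcal S$. It is assigned to arm $A_i$, and we observe $Y_i=Y_i(A_i)$. Write $W_i=(Y_i(0),\dots,Y_i(K),S_i)$, and let $W^{(n)}$, $A^{(n)}$ and $S^{(n)}$ collect these variables over the $n$ units. Stratum $s$ contains $n(s)$ units, of which $n_a(s)$ are in arm $a$. The target proportions $\pi_a(s)>0$ sum to one over $a\in\mathcal A_0$.

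\begin{assumption}\label{ass:Q}
The $W_i$ are i.i.d.\ with distribution $Q$, the potential outcomes have finite second moments, and $p(s)=P\{S_i=s\}>0$ for all $s\in\mathcal S$.
\end{assumption}

\begin{assumption}\label{ass:rand}
(a) $W^{(n)}$ and $A^{(n)}$ are independent given $S^{(n)}$. (b) $n_a(s)/n(s)\overset{P}{\to}\pi_a(s)$ for all $(a,s)\in\mathcal A_0\times\mathcal S$.
\end{assumption}

Both simple random sampling within strata and stratified block randomization satisfy Assumption \ref{ass:rand}. We call the pair $(p,\pi)$ a \emph{design}. Let $\mu_a(s)=E[Y_i(a)|S_i=s]$ and $\beta_a(s)=\mu_a(s)-\mu_0(s)$. The average treatment effects are $\theta_a(Q)=\sum_sp(s)\beta_a(s)$, and $\theta(Q)$ is the vector of these effects.

Let $\hat\theta^*_{n,a}$ be the coefficient on $I\{A_i=a\}$ in the least squares regression of $Y_i$ on $(I\{A_i=a\}:a\in\mathcal A)$ and $(I\{S_i=s\}:s\in\mathcal S)$. Under Assumptions \ref{ass:Q} and \ref{ass:rand}, Lemma \ref{lem:plim} shows that $\hat\theta^*_{n,a}\overset{P}{\to}\theta_a^*(Q)\equiv x_a-x_0$, where $(x,y)$ minimizes
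\begin{equation}\label{eq:ls}
\sum_{a\in\mathcal A_0}\sum_{s\in\mathcal S}p(s)\pi_a(s)\big(\mu_a(s)-x_a+y_s\big)^2~.
\end{equation}
All of our theorems concern this limit. In other words, $n$ tends to infinity first, with the design held fixed.

The bias $\theta^*_a(Q)-\theta_a(Q)$ is linear in $\mu$ and vanishes when $\mu$ is additive in arms and strata. We therefore compare it with the range of the interactions,
\[
H(Q)\equiv\min_{(\alpha_a),(\delta_s)}\ \osc\big(\mu_a(s)-\alpha_a-\delta_s:(a,s)\in\mathcal A_0\times\mathcal S\big)~,
\]
where $\osc$ denotes the maximum minus the minimum. Our object of study is the smallest constant $b(p,\pi)\ge0$ such that
\begin{equation}\label{eq:b}
\max_{a\in\mathcal A}|\theta_a^*(Q)-\theta_a(Q)|\le b(p,\pi)H(Q)
\end{equation}
for every $Q$ with strata probabilities $p$. We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$, and $f\asymp g$ if $f\lesssim g$ and $g\lesssim f$.

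\begin{remark}
If the outcomes lie in $[0,1]$, then $H(Q)\le1$. In general, $H(Q)=0$ exactly when the effects $\beta_a(s)$ do not depend on $s$, which is when the variance component $\mathbb V_H$ of \citet{BCS19} vanishes. Moreover, $H(Q)$ is within a factor of two of $\max_{a,s}|\beta_a(s)-\theta_a(Q)|$, so the orders of magnitude below also hold for that measure of heterogeneity.
\end{remark}

\section{Target Proportions with Bounded Odds Ratios}\label{sec:odds}

In this section, we allow the target proportions to depart from a common allocation by a bounded factor. The restriction has the same form as the sensitivity model of \citet{Tan06}, although here it describes a known feature of the experiment.

\begin{assumption}\label{ass:odds}
There is a positive probability vector $(\bar\pi_a:a\in\mathcal A_0)$ such that
\[
\frac{\pi_a(s)}{\pi_{a'}(s)}\le\Gamma\,\frac{\bar\pi_a}{\bar\pi_{a'}}\quad\text{for all }a,a'\in\mathcal A_0\text{ and }s\in\mathcal S~.
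\]
\end{assumption}

Let $B_{\rm odds}(K,\Gamma)$ be the supremum of $b(p,\pi)$ over designs that satisfy Assumption \ref{ass:odds} and have at most $K$ treatments and any finite number of strata. Let $B_{\rm odds}(\Gamma)=\sup_KB_{\rm odds}(K,\Gamma)$. The following theorem is our main result.

\begin{theorem}\label{thm:odds}
As $\Gamma\to\infty$,
\[
B_{\rm odds}(\Gamma)=(1+o(1))\Big(\frac{8\Gamma}{9}\Big)^{1/3}~.
\]
In addition, there are designs satisfying Assumption \ref{ass:odds}, with $\lfloor(3\Gamma)^{1/3}\rfloor$ treatments and as many strata, and distributions $Q$ with binary outcomes, such that $\theta(Q)=0$ and $\theta_1^*(Q)=(1+o(1))(8\Gamma/9)^{1/3}$.
\end{theorem}

The designs in the second statement are the following.

\begin{example}\label{ex:parabola}
{\it (Parabolic Chain)} Fix an integer $k\ge1$. Among the integers $-k,\dots,k$, let those with the parity of $k$ index the arms and the others index the strata. The control has index $-k$ and treatment $1$ has index $k$. Put $m_j=(k+1)^2-j^2$. For the arm with index $i$ and the stratum with index $j$, let the cell probability $p(s)\pi_a(s)$ be proportional to $\Gamma m_im_j$ if $|i-j|=1$ and to $m_im_j$ otherwise. Assumption \ref{ass:odds} holds with $\bar\pi$ proportional to $(m_i)$. Each stratum thus favors two neighboring arms.
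\end{example}

\begin{remark}
The exponent has an informal explanation. Suppose that, in each stratum of Example \ref{ex:parabola}, the favored arm on the right does better than the favored arm on the left. The regression adds up these $k$ comparisons. This leaves residuals of order $k$ in the order $k^2$ cells that join the left half of the chain to the right half. They must be offset by one favored cell, which has $\Gamma$ times the weight and a bounded residual. That is possible as long as $k^3\lesssim\Gamma$. Theorem \ref{thm:odds} shows that no other arrangement does better, even in the leading constant.
\end{remark}

The next theorem gives the order of the bias for all values of the parameters, including those close to the case $\Gamma=1$.

\begin{theorem}\label{thm:odds-order}
For all $K\ge2$ and $\Gamma\ge1$,
\[
B_{\rm odds}(K,\Gamma)\asymp\min\{K,\ \Gamma^{1/3}-1\}~.
\]
\end{theorem}

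\section{Target Proportions Bounded Away from Zero}\label{sec:overlap}

In this section, we replace Assumption \ref{ass:odds} with the usual overlap condition.

\begin{assumption}\label{ass:overlap}
$\pi_a(s)\ge\epsilon>0$ for all $(a,s)\in\mathcal A_0\times\mathcal S$.
\end{assumption}

Let $B_{\rm ov}(K,\epsilon)$ be the supremum of $b(p,\pi)$ over designs that satisfy Assumption \ref{ass:overlap} and have exactly $K$ treatments and any finite number of strata. Define
\[
\eta=(K+1)\epsilon\qquad\text{and}\qquad\nu=(K+1)^3\epsilon~.
\]
Here $\eta\le1$ is the share of each stratum whose allocation is dictated by Assumption \ref{ass:overlap}.

\begin{theorem}\label{thm:overlap}
For all $K\ge2$ and $\epsilon>0$ with $\eta\le1/2$,
\begin{equation}\label{eq:ov-order}
B_{\rm ov}(K,\epsilon)\asymp\min\Big\{K,\ \sqrt{\frac{\log(2+\nu)}{\eta}},\ \frac1\eta\Big\}~.
\end{equation}
In addition, along any sequence with $\nu\to\infty$ and $\eta\log\nu\to0$,
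\begin{equation}\label{eq:ov-constant}
B_{\rm ov}(K,\epsilon)=\Big(\frac12+o(1)\Big)\sqrt{\frac{\log\nu}{\eta}}~,
\end{equation}
and $\theta_1^*(Q)$ has this same asymptotic value for suitable designs satisfying Assumption \ref{ass:overlap} and distributions $Q$ with binary outcomes and $\theta(Q)=0$.
\end{theorem}

\begin{corollary}\label{cor:overlap}
For all sufficiently small $\epsilon$, $\max_{1\le K\le1/\epsilon-1}B_{\rm ov}(K,\epsilon)\asymp\epsilon^{-1/3}$, and this order is attained at $K=\lceil\epsilon^{-1/3}\rceil$.
\end{corollary}

\begin{remark}
Up to constants, the first term in \eqref{eq:ov-order} is the smallest for $K\lesssim\epsilon^{-1/3}$, the third is the smallest for $K\gtrsim1/(\epsilon\log(1/\epsilon))$, and the second is the smallest in between. The first and third terms are the elementary bounds mentioned in the Introduction. On their own, they would allow a bias of order $\epsilon^{-1/2}$ at $K\asymp\epsilon^{-1/2}$. The true order at that point is $\epsilon^{-1/4}\sqrt{\log(1/\epsilon)}$.
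\end{remark}

\section{The Case of a Single Treatment}\label{sec:single}

When $K=1$, the solution of \eqref{eq:ls} is the weighted average of \citet{Angrist98},
\[
\theta_1^*(Q)=\sum_{s}\tilde p(s)\beta_1(s)~,\qquad\tilde p(s)=\frac{p(s)\pi_0(s)\pi_1(s)}{\sum_{s'}p(s')\pi_0(s')\pi_1(s')}~.
\]
In this case $H(Q)$ is half the range of $\beta_1(s)$, so $b(p,\pi)=\sum_s|\tilde p(s)-p(s)|\le2$ for every design. The unbounded growth in Theorem \ref{thm:odds} and Corollary \ref{cor:overlap} is therefore a feature of multiple treatments. In particular, with one treatment and a binary outcome, $\theta^*_1(Q)$ always lies in $[-1,1]$. With several treatments it may lie arbitrarily far outside this interval, even if all average effects are zero.

\section{Implications for Empirical Practice}\label{sec:practice}

Suppose that a researcher is willing to assume $H(Q)\le\bar H$ and reports the interval $\hat\theta^*_{n,a}\pm(r\bar H+o_P(1))$, where the last term is a conventional allowance for sampling error. By \eqref{eq:b}, the coverage probability tends to one throughout the class in Section \ref{sec:odds} if $r>B_{\rm odds}(\Gamma)$. If $r<B_{\rm odds}(\Gamma)$, then it tends to zero for some design, treatment and $Q$ in the class. The same holds for the class in Section \ref{sec:overlap}, with $B_{\rm ov}(K,\epsilon)$ in place of $B_{\rm odds}(\Gamma)$. Better balance within strata does not help, since \eqref{eq:ls} is the same for all mechanisms satisfying Assumption \ref{ass:rand}. These findings support the advice of \citet{BCS19} to use the fully saturated regression when target proportions vary.

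Our theorems describe worst cases, and we have not computed the universal constants or the rates in the $o(1)$ terms. For a given experiment, one can calculate $b(p,\pi)$ directly. By \eqref{eq:b-e} below, it is half the largest $\ell_1$ norm of the linear maps $\mu\mapsto\theta_a^*-\theta_a$. Finally, the upper bounds have a finite-sample reading. If no cell is empty, then they apply to the realized design $(n(s)/n,n_a(s)/n(s))$ and bound the distance between $E[\hat\theta^*_{n,a}|A^{(n)},S^{(n)}]$ and $\sum_s\beta_a(s)n(s)/n$.

\appendix
\numberwithin{equation}{section}

\section{Additional Notation}

Consider the complete bipartite graph whose vertices are the arms and the strata. The edge $(a,s)$ has weight $c(a,s)=p(s)\pi_a(s)$. For a function $f$ on the vertices, let $\Delta f(a,s)=f(a)-f(s)$. Sums without an index run over all edges.

A \emph{configuration} consists of a design, an array $e(a,s)\in[-1,1]$, and a minimizer $z=(x,y)$ of \eqref{eq:ls} with $e$ in place of $\mu$. The minimizer is unique up to adding a constant to all its coordinates. Since the bias is linear in $\mu$ and vanishes on additive arrays,
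\begin{equation}\label{eq:b-e}
b(p,\pi)=\frac12\max_{|e|\le1}\max_{a\in\mathcal A}\Big|x_a-x_0-\sum_sp(s)\big(e(a,s)-e(0,s)\big)\Big|\le1+\frac12\max_{|e|\le1}\osc x~.
\end{equation}
We think of $z$ as giving each vertex a position on the line, and call $\ell=|\Delta z|$ the length of an edge. An edge \emph{crosses} $t$ if exactly one of its endpoints has position greater than $t$.

The normal equations say that $\sum c\,(\Delta z-e)\Delta f=0$ for every $f$. Hence
\begin{equation}\label{eq:basic}
\sum c\,\Delta z\,\Delta f\le\sum c\,|\Delta f|\quad\text{for every }f~.
\end{equation}
In particular,
\begin{equation}\label{eq:cut}
\sum c\,(\ell-1)\,|\Delta(g\circ z)|\le0\quad\text{for every nondecreasing }g~.
\end{equation}
These inequalities are unaffected by rescaling $c$, by translating or reflecting $z$, and by exchanging the roles of arms and strata.

Under Assumption \ref{ass:odds}, take $u_a=\bar\pi_a$ and $v_s$ proportional to $p(s)\min_a\pi_a(s)/\bar\pi_a$. After rescaling $c$,
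\begin{equation}\label{eq:uv}
u_av_s\le c(a,s)\le\Gamma u_av_s~,\qquad\sum_au_a=\sum_sv_s=1~.
\end{equation}
For an interval $J$, we write $u(J)=\sum_{a:x_a\in J}u_a$ and $v(J)=\sum_{s:y_s\in J}v_s$. Finally, $p_{\max}=\max_sp(s)$ and $t_+=\max\{t,0\}$.

\section{Proof of Main Theorems}

\subsection{Proof of Theorem \ref{thm:odds}}

\emph{Upper bound.} Let $L=\osc z$. By \eqref{eq:b-e}, it suffices to show that $L^3\le(64/9+o(1))\Gamma$ uniformly over configurations satisfying \eqref{eq:uv}. If this fails, then there are $A>24$ and a sequence of configurations with $\Gamma\to\infty$ and
\[
\liminf\frac{27L^3}{8\Gamma}>A~.
\]
Partition $[\min z,\max z]$ into $m=\lfloor\sqrt L\rfloor$ consecutive intervals $J_1,\dots,J_m$ of length $h=L/m$. Both $m$ and $h$ tend to infinity. Put $w_j=\sqrt{u(J_j)v(J_j)}$, so that $\sum_jw_j\le1$.

For $i<j<l$, the edges between $J_i$ and $J_l$ have total weight at least
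\[
u(J_i)v(J_l)+u(J_l)v(J_i)\ge2w_iw_l~,
\]
and each satisfies $\ell-1\ge(h-2)(l-i-1)$. Lemma \ref{lem:window}, applied to the interior of $J_j$, therefore gives
\[
w_j^2\ge\frac{27(h-2)^3}{8\Gamma}\sum_{i<j<l}w_iw_l(l-i-1)\ge\frac{A}{m^3}\sum_{i<j<l}w_iw_l(l-i-1)
\]
for all $j$, far enough along the sequence. Eventually $h>4$ and $\Gamma\le L^3\le(m+1)^6$, so Lemma \ref{lem:ends} gives $w_1,w_m\ge(\Gamma+1)^{-2}\ge m^{-13}$. Dividing $w$ by $\sum_jw_j$ preserves all these inequalities. This contradicts Lemma \ref{lem:sequence}.

\medskip
\emph{Lower bound.} Consider Example \ref{ex:parabola}, with $c$ rescaled to equal $m_im_j$ or $\Gamma m_im_j$, and put $q=k+1$. The sum of $m_j$ over the arms is $M=(2q^3+q)/3$, and the sum over the strata is $(2q^3-2q)/3\le M$. Place the vertex with index $j$ at $\sigma j$, where
\[
\sigma=\frac{4\Gamma}{4\Gamma+M}~.
\]
We verify the hypothesis of Lemma \ref{lem:chain} for the path $-k,\dots,k$. By symmetry, it is enough to consider its edges $\{j,j+1\}$ with $j\ge0$. Since $m_{l-1}m_l-m_lm_{l+1}=4lm_l$ and $m_{k+1}=0$, we have $\sum_{l>j}lm_l=m_jm_{j+1}/4$. Hence
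\[
\sum_{\substack{i\le j<l\\ l-i\text{ odd}}}m_im_l(l-i)=\sum_{l>j}m_l\sum_{i:\,l-i\text{ odd}}m_i(l-i)\le M\sum_{l>j}lm_l=\frac M4m_jm_{j+1}~.
\]
The first equality holds because the terms with $i,l>j$ cancel in pairs. The inequality uses the fact that $im_i$ sums to zero over each parity class. The sum of $c\ell$ over the edges crossing $\sigma(j+\frac12)$ is thus at most
\[
\sigma\Big(\Gamma-1+\frac M4\Big)m_jm_{j+1}\le\Gamma m_jm_{j+1}~,
\]
which is the weight of the edge $\{j,j+1\}$. Lemma \ref{lem:chain} now provides a distribution $Q$ with binary outcomes and $\theta(Q)=0$ such that
\begin{equation}\label{eq:odds-lower}
b(p,\pi)\ge\theta_1^*(Q)\ge\frac{k\sigma-1}{1+p_{\max}}~.
\end{equation}

The probability of stratum $j$ is proportional to $m_j\{M+(\Gamma-1)(m_{j-1}+m_{j+1})\}$. This is at most $q^2\{M+2(\Gamma-1)q^2\}$, and at least $9/16$ of that value when $|j|+1\le q/2$. Therefore $p_{\max}=O(1/k)$. Taking $k=\lfloor(3\Gamma)^{1/3}\rfloor$ gives $M/\Gamma\to2$ and $\sigma\to2/3$. The right-hand side of \eqref{eq:odds-lower} is then asymptotic to $\frac23(3\Gamma)^{1/3}=(8\Gamma/9)^{1/3}$. Together with the upper bound, this proves both statements. \qed

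\subsection{Proof of Theorem \ref{thm:odds-order}}

By \eqref{eq:b-e} and Lemma \ref{lem:elementary}, $B_{\rm odds}(K,\Gamma)\le\min\{K+1,8(\Gamma-1)\}$. By Theorem \ref{thm:odds}, $B_{\rm odds}(K,\Gamma)\le\Gamma^{1/3}$ once $\Gamma$ exceeds a universal constant. The upper bound follows.

For the lower bound, take $k=\min\{K,\lfloor\Gamma^{1/3}\rfloor\}$ in Example \ref{ex:parabola}. Then $M\le q^3\le8\Gamma$, so $\sigma\ge1/3$. If $k\ge6$, then \eqref{eq:odds-lower} gives $b(p,\pi)\ge k/12$, which suffices. If $k<6$, then
\[
\min\{K,\Gamma^{1/3}-1\}\le\min\{6,\Gamma-1\}\le8\,\frac{\Gamma-1}{\Gamma+1}~.
\]
In this case, apply Lemma \ref{lem:two} with three arms, $\pi(1)=\bar\pi=(t,t,1-2t)$, and $\pi(2)$ proportional to $(\Gamma t,\Gamma t,1-2t)$. Letting $t\to0$ gives $B_{\rm odds}(K,\Gamma)\ge(\Gamma-1)/(\Gamma+1)$. \qed

\subsection{Proof of Theorem \ref{thm:overlap}}

\emph{Upper bounds.} Fix a configuration satisfying Assumption \ref{ass:overlap}. Let $\xi$ be the position of a uniformly chosen arm, and let $\xi'$ be the position of a stratum drawn independently from $p$. Translate $z$ so that $E[\xi]=0$. Put $R=\max_ax_a$ and $D=\eta^{-1/2}\ge1$.

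For a nondecreasing Lipschitz function $g$, let $g^\sharp(t)$ be its Lipschitz constant on $[t-1,t+1]$. In \eqref{eq:cut}, use $c(a,s)\ge\epsilon p(s)$ on the edges with $\ell>1$ and $\ell(1-\ell)\le1/4$ on the others. This gives
\begin{equation}\label{eq:star}
\eta\,E\big[(|\xi-\xi'|-1)_+\,|g(\xi)-g(\xi')|\big]\le\tfrac14E[g^\sharp(\xi')]~.
\end{equation}
With $g(t)=t$, Jensen's inequality yields $E|\xi-\xi'|\le1+D/2$, and so $|E[\xi']|\le2D$. If $g$ is also nonnegative, then the expectation on the left of \eqref{eq:star} is at least
\[
E\big[(\xi-\xi')(g(\xi)-g(\xi'))-g(\xi)-g(\xi')\big]=E\big[(\xi-E[\xi']-1)g(\xi)\big]+E\big[(\xi'-1)g(\xi')\big]~.
\]
Consequently,
\begin{equation}\label{eq:star2}
E[(\xi-3D)g(\xi)]\le\sup_t\Big\{\frac{g^\sharp(t)}{4\eta}-(t-1)g(t)\Big\}~.
\end{equation}

Fix $\delta\in(0,1]$. The constants $C_1,C_2,C_3$ below depend only on $\delta$. Set
\[
T=\min\{R,\delta/\eta\}~,\qquad\kappa=2\exp(-5\delta)~,\qquad g(t)=\exp\big(\kappa\eta\min\{t_+,T\}^2\big)-1~.
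\]
For $t\ge0$, we have $\min\{t+1,T\}^2-\min\{t,T\}^2\le2T$ and $2\kappa\eta T\le4\delta$. Therefore
\[
\frac{g^\sharp(t)}{4\eta}\le\frac\kappa2\exp(4\delta)(t+1)(g(t)+1)=\exp(-\delta)(t+1)(g(t)+1)~.
\]
If both $t$ and $T$ are at least $C_1D$, then $t\ge C_1$ and $g(t)\ge\exp(\kappa C_1^2)-1$. We may thus choose $C_1\ge5$ so large that the last display is at most $(t-1)g(t)$ in that case.

Suppose that $T\ge C_1D$. The expression in braces in \eqref{eq:star2} is then nonpositive for $t\ge C_1D$. It is at most $C_2D$ for $0\le t<C_1D$, since $g(t)+1\le\exp(2C_1^2)$ there. The same bound holds for $t<0$, where $g(t)=0$ and $g^\sharp(t)\le g^\sharp(0)$.

On the left of \eqref{eq:star2}, the arms with $x_a<3D$ contribute at least $-3D\exp(18)$. The arms extend from a nonpositive position to $R\ge T$, with gaps of at most $2$ by Lemma \ref{lem:elementary}(a). Hence at least $D/2$ arms have $x_a\ge T-D\ge4D$. It follows that
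\[
\frac{D^2g(T-D)}{2(K+1)}\le\big(C_2+3\exp(18)\big)D~.
\]
Since $(K+1)/D=\sqrt\nu$, this says that $g(T-D)\le C_3\sqrt\nu$. Whether or not $T\ge C_1D$, we conclude that
\begin{equation}\label{eq:T}
T\le D\Big(C_1+\sqrt{\log(1+C_3\sqrt\nu)/\kappa}\Big)~.
\end{equation}

By Lemma \ref{lem:elementary}, $R\le\osc x\le\min\{2K,4/\eta\}$. With $\delta=1$ we thus have $R\le4T$, and \eqref{eq:T} gives $R\lesssim\sqrt{\log(2+\nu)/\eta}$. By reflection, the same bound holds for $-\min_ax_a$. The upper bound in \eqref{eq:ov-order} now follows from \eqref{eq:b-e}.

If $\nu\to\infty$ and $\eta\log\nu\to0$, then for each fixed $\delta$ the right-hand side of \eqref{eq:T} is $(1+o(1))\sqrt{\log\nu/(2\kappa\eta)}=o(1/\eta)$. Hence $T=R$ eventually, and this bound applies to both $R$ and $-\min_ax_a$. As $\delta\to0$ we have $\kappa\to2$, so \eqref{eq:b-e} gives the upper bound in \eqref{eq:ov-constant}.

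\medskip
\emph{Lower bounds.} Fix $\delta\in(0,1)$ and put $\lambda=4\eta/((1-\eta)(1-\delta))$. Suppose that an integer $k\ge1$ satisfies
\begin{equation}\label{eq:k}
2k\le K~,\qquad\lambda k\le\frac12~,\qquad8\epsilon k^3\exp\Big(\frac{\lambda k^2}{2(1-\lambda k)}\Big)\le\delta(1-\eta)~.
\end{equation}
Place one arm at each of $-k,\dots,k$, with the control at $-k$ and treatment $1$ at $k$. Place all remaining arms at $0$. For $1\le j\le k$, place one stratum at each of $\pm(j-\frac12)$, with probability proportional to $r_j=\prod_{1\le i<j}(1-\lambda i)$. Let
\[
\pi_a(s)=\epsilon+\frac{1-\eta}{2}\,I\{|x_a-y_s|=\tfrac12\}~,
\]
and rescale $c$ by using $r_j$ in place of $p(s)$. The rescaled probabilities sum to at most $2k$. Since $r_i-r_{i+1}=\lambda ir_i$, we have
\[
\sum_{i=j}^kir_i\le\frac{r_j}{\lambda}\qquad\text{and}\qquad r_j\ge\exp\Big(-\frac{\lambda k^2}{2(1-\lambda k)}\Big)~.
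\]

We apply Lemma \ref{lem:chain} to the path through the positions $-k,-k+\frac12,\dots,k$. The remaining arms satisfy its condition (i) by symmetry. Let $t\in(j-1,j)$, $1\le j\le k$, be the midpoint of an edge of the path; negative $t$ are symmetric. That edge has weight at least $(1-\eta)r_j/2$. The second term of $\pi_a(s)$ contributes $(1-\eta)r_j/4$ to the sum of $c\ell$ over the edges crossing $t$. For a crossing edge, $\ell=(x_a-y_s)(I\{x_a>t\}-I\{y_s>t\})$, and this product is zero for other edges. Because both the arms and the strata have mean position zero, the first term of $\pi_a(s)$ contributes at most
\[
2k\epsilon\sum_{a:x_a>t}x_a+\eta\sum_{i=j}^kir_i\le2\epsilon k^3+\frac{\eta r_j}{\lambda}\le\frac{(1-\eta)r_j}{4}~,
\]
where the last step uses \eqref{eq:k}. Condition (ii) of the lemma therefore holds. We obtain a distribution $Q$ with binary outcomes and $\theta(Q)=0$ such that
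\begin{equation}\label{eq:ov-lower}
b(p,\pi)\ge\theta_1^*(Q)\ge\frac{k-1}{1+p_{\max}}~.
\end{equation}
It remains to choose $k$. We use the identity $\epsilon k^3=(\eta k^2)^{3/2}/\sqrt\nu$.

For \eqref{eq:ov-constant}, take $k=\lfloor\frac{1-\delta}{2}\sqrt{\log\nu/\eta}\rfloor$. Then $k\to\infty$, $k/K\to0$, $\eta\to0$ and $\lambda k\to0$. The left-hand side of the last inequality in \eqref{eq:k} is at most $8(\log\nu)^{3/2}\nu^{-\delta/2+o(1)}\to0$, so \eqref{eq:k} holds eventually. Also $p_{\max}\to0$, because $r_j\le1$ and $r_j\to1$ for each fixed $j$. Letting $\delta\to0$ sufficiently slowly in \eqref{eq:ov-lower} proves the lower bound in \eqref{eq:ov-constant} and the statement that follows it.

For \eqref{eq:ov-order}, let $\rho$ denote the minimum in that display. Take $\delta=1/2$, so that $\lambda\le16\eta$, and $k=\lfloor\gamma\rho\rfloor$ for a small universal constant $\gamma\le1/32$. The first two inequalities in \eqref{eq:k} hold, and the third holds if $\epsilon k^3\exp(16\eta k^2)\le1/32$. When $\nu\le2$, the bound $k\le\gamma K$ shows that this quantity is at most $2\gamma^3\exp(32\gamma^2)$. When $\nu>2$, the bound $\eta k^2\le2\gamma^2\log\nu$ shows that it is at most $(2\gamma^2\log\nu)^{3/2}\nu^{32\gamma^2-1/2}$. Both are below $1/32$, uniformly in $\nu$, if $\gamma$ is small enough. If $k\ge2$, then \eqref{eq:ov-lower} gives $b(p,\pi)\ge k/4\ge\gamma\rho/8$.

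If $k<2$, then $\rho<2/\gamma$ and a constant lower bound suffices. Use two equally likely strata. Give arms $0$ and $1$ proportion $\epsilon$ in the first and $2\epsilon$ in the second, give arms $3,\dots,K$ proportion $\epsilon$ in both, and give the rest to arm $2$. Assumption \ref{ass:overlap} holds because $(K+3)\epsilon\le2\eta\le1$, and Lemma \ref{lem:two} gives $b(p,\pi)\ge1/3$. \qed

\subsection{Proof of Corollary \ref{cor:overlap}}

If $K=1$ or $\eta>1/2$, then \eqref{eq:b-e} and Lemma \ref{lem:elementary} give $B_{\rm ov}(K,\epsilon)\le5$. Otherwise, put $t=\nu^{1/3}$. The minimum of the first two terms in \eqref{eq:ov-order} is at most $\epsilon^{-1/3}\min\{t,\sqrt{\log(2+t^3)/t}\}\lesssim\epsilon^{-1/3}$. At $K=\lceil\epsilon^{-1/3}\rceil$ and for small $\epsilon$, we have $\eta\le1/2$, the first two terms have order $\epsilon^{-1/3}$, and the third has order $\epsilon^{-2/3}$. \qed

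\section{Auxiliary Results}

\begin{lemma}\label{lem:window}
Consider a configuration satisfying \eqref{eq:uv} and an interval $J=(t,t+h)$ with $h>2$. Say that an edge spans $J$ if one endpoint has position at most $t$ and the other has position at least $t+h$. Then
\[
F\equiv\sum_{\text{edges spanning }J}c\,(\ell-1)\le\frac{16\,\Gamma\,u(J)v(J)}{27(h-2)^2}~.
\]
\end{lemma}

\begin{proof}
We may assume that some edge spans $J$. Call a vertex left, inner or right according to whether its position is at most $t$, in $J$, or at least $t+h$. Let $\phi$ minimize $\sum c(\Delta\phi)^2$ subject to $\phi=0$ on the left vertices and $\phi=1$ on the right vertices. Truncation does not increase this sum, so we may take $0\le\phi\le1$. Let $\sum'$ denote summation over the edges that do not span $J$, and put $\mathcal E=\sum'c(\Delta\phi)^2$.

Suppose that $f$ equals $0$ on the left vertices and a constant $f_1$ on the right vertices. Then $f-f_1\phi$ vanishes outside the inner vertices, and the first-order conditions for $\phi$ give
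\begin{equation}\label{eq:flux}
{\sum}'c\,\Delta\phi\,\Delta f=f_1\mathcal E~.
\end{equation}

\emph{Step 1.} Let $N$ be the sum of $c|\Delta\phi|$ over the edges with two inner endpoints. We show that
\begin{equation}\label{eq:step1}
F+(h-2)\mathcal E\le N~.
\end{equation}
Let $\tilde z=\min\{(z-t)_+,h\}$. The function $z-t-\tilde z$ is nonpositive on left vertices, zero on inner vertices and nonnegative on right vertices. Hence $\Delta\phi\,\Delta z\ge\Delta\phi\,\Delta\tilde z$ on every edge, and \eqref{eq:flux} gives $\sum'c\,\Delta\phi\,\Delta z\ge h\mathcal E$. On a spanning edge, $\Delta\phi\,\Delta z=\ell$ and $|\Delta\phi|=1$. Thus \eqref{eq:basic} with $f=\phi$ yields $F+h\mathcal E\le\sum'c|\Delta\phi|$.

By \eqref{eq:flux} with $f=I\{z>t\}$, the edges between left and inner vertices contribute exactly $\mathcal E$ to the last sum. With $f=I\{z\ge t+h\}$, so do the edges between inner and right vertices. This proves \eqref{eq:step1}.

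\emph{Step 2.} We show that
\begin{equation}\label{eq:step2}
N^3\le4\Gamma u(J)v(J)\mathcal E^2~.
\end{equation}
Let $f=0$ on the left vertices and $f=u(J)$ on the right vertices. For an inner vertex $i$, let $f(i)$ be its weighted mid-rank among the inner arms,
\[
f(i)=\sum_{a\text{ inner}}u_a\Big(I\{\phi(a)<\phi(i)\}+\tfrac12I\{\phi(a)=\phi(i)\}\Big)~.
\]
Then $\Delta\phi\,\Delta f\ge0$ on every edge, and \eqref{eq:flux} gives $\sum'c|\Delta\phi||\Delta f|=u(J)\mathcal E$.

For each inner stratum $s$, form two groups of edges: those from $s$ to inner arms with $\phi(a)>\phi(s)$, and those from $s$ to inner arms with $\phi(a)<\phi(s)$. Fix a nonempty group $G$ at $s$, and index its edges by their arms. Put $d_a=c(a,s)/(\Gamma v_s)\le u_a$ and $d=\sum_{a\in G}d_a$. For $a\in G$,
\[
|\Delta f(a,s)|\ge\sum_{a'\in G}d_{a'}\Big(I\{|\Delta\phi(a',s)|<|\Delta\phi(a,s)|\}+\tfrac12I\{|\Delta\phi(a',s)|=|\Delta\phi(a,s)|\}\Big)~.
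\]
Multiplying by $d_a$ and summing gives $\sum_{a\in G}d_a|\Delta f(a,s)|\ge d^2/2$. In other words, the $c$-weighted mean of $|\Delta f|$ over $G$ is at least $d/2$.

Let $N_G=\sum_Gc|\Delta\phi|$. On $G$, $|\Delta f|$ is a nondecreasing function of $|\Delta\phi|$. Chebyshev's sum inequality and the Cauchy--Schwarz inequality therefore give, respectively,
\[
\sum_Gc|\Delta\phi||\Delta f|\ge\frac{N_Gd}{2}\qquad\text{and}\qquad\sum_Gc(\Delta\phi)^2\ge\frac{N_G^2}{\Gamma v_sd}~.
\]
Multiplying these eliminates $d$:
\[
N_G\le(2\Gamma v_s)^{1/3}\Big(\sum_Gc|\Delta\phi||\Delta f|\Big)^{1/3}\Big(\sum_Gc(\Delta\phi)^2\Big)^{1/3}~.
\]
The groups are disjoint, the $N_G$ sum to $N$, and each inner stratum has at most two groups. H\"older's inequality thus gives $N^3\le4\Gamma v(J)\cdot u(J)\mathcal E\cdot\mathcal E$, which is \eqref{eq:step2}.

\emph{Step 3.} By \eqref{eq:step1} and \eqref{eq:step2}, $F\le(4\Gamma u(J)v(J))^{1/3}\mathcal E^{2/3}-(h-2)\mathcal E$. The maximum of the right-hand side over $\mathcal E\ge0$ is the asserted bound.
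\end{proof}

\begin{lemma}\label{lem:ends}
Consider a configuration satisfying \eqref{eq:uv}, and let $J$ be either $(\max z-4,\max z]$ or $[\min z,\min z+4)$. Then $u(J)\ge(\Gamma+1)^{-2}$ and $v(J)\ge(\Gamma+1)^{-2}$.
\end{lemma}

\begin{proof}
By the symmetries of \eqref{eq:basic} and \eqref{eq:uv}, we may assume that $J=(-4,0]$ and that $\max z=0$ is attained at an arm $a$. Put $V=v((-2,0])$. Taking $f$ in \eqref{eq:basic} to be the indicator of $a$ gives $\sum_sc(a,s)(\ell(a,s)-1)\le0$. Hence $1-V\le\Gamma V$, so $V\ge1/(\Gamma+1)$.

Next apply \eqref{eq:cut} with $g(t)=I\{t>-2\}$. The edges from strata in $(-2,0]$ to arms outside $J$ contribute at least $V(1-u(J))$. An edge with a negative contribution has its arm in $J$, so such edges together contribute at least $-\Gamma u(J)$. Therefore $u(J)\ge V/(\Gamma+V)\ge(\Gamma+1)^{-2}$.
\end{proof}

\begin{lemma}\label{lem:sequence}
Fix $A>24$. For all sufficiently large $m$, there is no probability vector $(w_1,\dots,w_m)$ such that $w_1,w_m\ge m^{-13}$ and, for every $j$,
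\[
w_j^2\ge\frac{A}{m^3}G_j~,\qquad\text{where}\quad G_j=\sum_{i<j<l}w_iw_l(l-i-1)~.
\]
\end{lemma}

\begin{proof}
Suppose that such a vector exists and that $m$ is large. Fix $A'\in(24,A)$ and put $\lambda=A'/m^3$, $\bar\jmath=\sum_jjw_j$, $d_j=j-\bar\jmath$ and $R=m-\bar\jmath$. We claim that
\begin{equation}\label{eq:half}
\sum_{j>\bar\jmath}w_j\ge\frac{\lambda R^3}{6}-O(m^{-0.1})~.
\end{equation}
By symmetry, the same bound then holds for $\sum_{j<\bar\jmath}w_j$ with $R'=\bar\jmath-1$ in place of $R$. Since $R^3+R'^3\ge(m-1)^3/4$, adding the two gives $1\ge A'/24-o(1)$, a contradiction.

The claim is trivial if $R\le m^{0.9}$, so assume otherwise. For $j\ge\bar\jmath$, let
\[
T_j=\sum_{l>j}w_ld_l=\sum_{i\le j<l}w_iw_l(l-i)\le m~.
\]
If $d_j\ge\sqrt m$, then
\[
G_j\ge T_j-\sum_{l>j}w_l-w_j\sum_{l>j}w_l(l-j-1)\ge(1-m^{-1/2}-w_j)T_j~.
\]
For such $j$, it follows that $w_j^2\ge\lambda T_j$ when $w_j\le m^{-1/2}$. The same inequality holds when $w_j>m^{-1/2}$, because $\lambda T_j\le A'/m^2$. Put $\zeta_j=\sqrt{T_j/\lambda}$, which is nonincreasing in $j\ge\bar\jmath$. Since $T_{j-1}=T_j+d_jw_j$, we have
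\begin{equation}\label{eq:rec}
w_j\ge\lambda\zeta_j\quad\text{and}\quad\zeta_{j-1}^2\ge\zeta_j^2+d_j\zeta_j\qquad\text{whenever }d_j\ge\sqrt m~.
\end{equation}

Let $j_1=m-\lfloor\sqrt m\rfloor$. We first show that $\zeta_{j_1}\ge m^{1.1}$. If not, then $\zeta_j<m^{1.1}$ and $d_j\ge m^{0.9}/2$ for $j_1<j<m$, so $\zeta_{j-1}^2\ge(1+m^{-0.2}/2)\zeta_j^2$ for these $j$. As $\zeta_{m-1}^2=w_mR/\lambda\ge m^{-13}$, this makes $\zeta_{j_1}$ grow faster than any power of $m$, which is impossible.

Now let $\bar\jmath+\sqrt m\le j\le j_1$. By \eqref{eq:rec} and the inequality $\sqrt{1+t}\ge1+t/2-t^2/8$ for $t\ge0$,
\[
\zeta_{j-1}-\zeta_j\ge\frac{d_j}{2}-\frac{d_j^2}{8\zeta_j}\ge\frac{d_j}{2}-m^{0.9}~.
\]
Summing these increments gives $\zeta_j\ge(R^2-d_j^2)/4-O(m^{1.9})$ on the same range. Summing $w_j\ge\lambda\zeta_j$ over that range gives $\lambda(R^3/6-O(m^{2.9}))$, which proves \eqref{eq:half}.
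\end{proof}

\begin{lemma}\label{lem:chain}
Fix a design, positions $z=(x,y)$, and a path from the control to treatment $1$ that visits every stratum and along which the positions strictly increase. Suppose that
\begin{enumerate}
\item[(i)] $\sum_sc(a,s)(x_a-y_s)=0$ for every arm $a$ not on the path;
\item[(ii)] for each edge $\omega$ of the path, the sum $\Lambda(\omega)$ of $c\ell$ over all edges crossing the midpoint of $\omega$ is at most $c(\omega)$.
\end{enumerate}
Then there is a distribution $Q$ with binary outcomes and $\theta(Q)=0$ such that
\[
b(p,\pi)\ge\theta_1^*(Q)\ge\frac{(x_1-x_0)/2-1}{1+p_{\max}}~.
\]
\end{lemma}

\begin{proof}
Set $e(\omega)=\operatorname{sign}(\Delta z(\omega))\Lambda(\omega)/c(\omega)$ on the edges of the path and $e=0$ elsewhere. By (ii), $|e|\le1$. The equation $\sum c(\Delta z-e)\Delta f=0$ holds for constant $f$. By construction, it holds for $f=I\{z>t\}$ when $t$ is the midpoint of an edge of the path. By (i), it holds for the indicator of any arm not on the path. These functions span all functions on the vertices, so $z$ minimizes \eqref{eq:ls} with $e$ in place of $\mu$.

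Each arm has at most two nonzero values of $e$, and if there are two, then their signs differ. Hence $\bar e_a=\sum_sp(s)e(a,s)$ satisfies $|\bar e_a|\le p_{\max}\le1$. Given $S_i=s$, let the $Y_i(a)$ be independent Bernoulli variables with means
\[
\mu_a(s)=\frac12+\frac{e(a,s)-\bar e_a}{2(1+p_{\max})}\in[0,1]~.
\]
Then $\theta(Q)=0$, $H(Q)\le1$, and $\theta_1^*(Q)=(x_1-x_0-\bar e_1+\bar e_0)/(2(1+p_{\max}))$.
\end{proof}

\begin{lemma}\label{lem:elementary}
Every configuration has the following properties.
\begin{enumerate}
\item[(a)] Consecutive positions of arms differ by at most $2$, so $\osc x\le2K$.
\item[(b)] Under Assumption \ref{ass:overlap}, $\osc x\le4/\eta$.
\item[(c)] Under Assumption \ref{ass:odds}, its design satisfies $b(p,\pi)\le8(\Gamma-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a gap between consecutive arms exceeded $2$, then every edge crossing its midpoint $t$ would have $\ell>1$. At least one edge crosses $t$, so \eqref{eq:cut} would fail for $g=I\{\cdot>t\}$. This proves (a).

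Let $\tau=\sum_a\min_s\pi_a(s)$. The normal equations give $y_s=\sum_a\pi_a(s)(x_a-e(a,s))$, so $\osc y\le(1-\tau)\osc x+2$. They also express $x_a$ as an average of the numbers $y_s+e(a,s)$, so $\osc x\le\osc y+2$. Together these imply
\[
\osc x\le\osc y+2\le4/\tau~.
\]
Under Assumption \ref{ass:overlap}, $\tau\ge\eta$, which proves (b).

Under Assumption \ref{ass:odds}, $\bar\pi_a/\Gamma\le\pi_a(s)\le\Gamma\bar\pi_a$, so $\tau\ge1/\Gamma$. For fixed $a$, the residual $x_a-y_s-e(a,s)$ therefore has range at most $4\Gamma$ in $s$. It has mean zero under the probability vector proportional to $p(s)\pi_a(s)$, whose entries are at least $p(s)/\Gamma^2$. Its mean under $p$ is thus at most $4\Gamma(1-\Gamma^{-2})\le8(\Gamma-1)$ in absolute value. Applying this to arms $a$ and $0$ in \eqref{eq:b-e} proves (c).
\end{proof}

\begin{lemma}\label{lem:two}
Suppose that $\mathcal S=\{1,2\}$, $p(1)=p(2)=1/2$, and $\pi_a(2)=r\pi_a(1)$ for $a\in\{0,1\}$ and some $r\ge1$. Then $b(p,\pi)\ge(r-1)/(r+1)$.
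\end{lemma}

\begin{proof}
Let $e(1,s)=-e(0,s)=(-1)^s$, and let $e=0$ for the other arms. For $a\in\{0,1\}$, $x_a$ is the average of $y_s+e(a,s)$ with weights $1/(1+r)$ and $r/(1+r)$. Hence $x_1-x_0=2(r-1)/(r+1)$, and the result follows from \eqref{eq:b-e}.
\end{proof}

\begin{lemma}\label{lem:plim}
Under Assumptions \ref{ass:Q} and \ref{ass:rand}, $\hat\theta^*_{n,a}\overset{P}{\to}\theta_a^*(Q)$ for all $a\in\mathcal A$.
\end{lemma}

\begin{proof}
We have $n_a(s)/n\overset{P}{\to}p(s)\pi_a(s)>0$. Given $(A^{(n)},S^{(n)})$, the outcomes in cell $(a,s)$ are i.i.d.\ with mean $\mu_a(s)$ and finite variance. By Chebyshev's inequality, their average converges in probability to $\mu_a(s)$. The regression solves \eqref{eq:ls} with these cell frequencies and cell averages in place of their limits. The differences $x_a-x_0$ are continuous in these inputs when all weights are positive, which gives the result.
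\end{proof}

\end{document}
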